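\documentclass[10pt,onecolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\X}{\mathcal{X}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Hereditary Gaussian Width Determines the Cost of Best Action Identification and Regret in Linear Bandit Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study stochastic linear bandits whose decision sets are subsets of an arbitrary compact feature set $\X\subset\R^d$. In the worst case over decision sets, we show that identifying an $\epsilon$-best action takes $W^2/\epsilon^2$ samples and that the minimax regret is $W\sqrt T$, both up to logarithmic factors. Here $W$ is the largest Gaussian width of a subset of $\X$ under its optimal design. The main step is a lower bound for adaptive policies. For general sets, a Gaussian width lower bound was known only for fixed designs, and adaptive policies can beat it by a polynomial factor. We prove that every set has a subset on which they cannot, even when the learner knows that subset and may sample outside it. We also show that a set with small $W$ is close to a few translates of a low-dimensional subspace. This yields a policy that attains the regret bound when the decision set changes in every round.
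\end{abstract}

\section{Introduction}\label{sec:intro}

In a multi-armed bandit problem, a learner repeatedly selects one of $d$ arms and sees a noisy reward. Two goals are standard. In regret minimization, the learner tries to collect nearly as much reward as the best arm. In best arm identification, only the final recommendation matters. The worst-case cost of both goals is understood: the regret over $T$ rounds has order $\sqrt{dT}$ \cite{AB09}, and finding an $\epsilon$-best arm takes order $d/\epsilon^2$ samples \cite{EMM02}.

In a stochastic linear bandit, the actions are vectors in a set $\X\subset\R^d$, and the mean reward is an unknown linear function. The cost now depends on the shape of $\X$. Up to logarithmic factors, the classical regret bounds are $d\sqrt T$ \cite{DHK08,APS11} and $\sqrt{dT\log|\X|}$ \cite{Auer02,CLRS11}. The matching lower bounds use specially constructed actions \cite{DHK08,LWZ19}, so they do not tell us the cost for a given feature set.

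Geng and Lai \cite{GL18} asked how quickly the best action can be identified with a fixed confidence, and how this goal compares with regret minimization. On the unit ball, they proposed sampling along orthonormal bases and obtained the optimal order in the number of samples. Their bases are chosen adaptively, but the resulting design matrix does not depend on the rewards. For general sets, experimental design \cite{SLM14} leads to bounds in terms of a Gaussian width $w(\X)$ \cite{KJKJ20,WKJ21}. The closest work to ours is that of Maiti, Xu and Jamieson \cite{MXJ26}. They proved that $w(\X)^2/\epsilon^2$ is the sample complexity of fixed designs at constant confidence, and they gave adaptive lower bounds for several particular sets. They also found a set on which adaptivity saves a polynomial factor. No matching lower bound for adaptive policies on general sets was known.

In this paper, we take $\X$ to be the set of possible features, and we let the learner be offered any subset of it. This is the usual situation when the available items vary between users or over time. Let $W(\X)$ be the supremum of $w(D)$ over $D\subset\X$. For every compact $\X$, we prove that, up to logarithmic factors,
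\[
\text{worst-case sample complexity}=\frac{W(\X)^2+d\log(1/\delta)}{\epsilon^2},
\qquad
\text{worst-case minimax regret}=W(\X)\sqrt T .
\]
Three consequences follow, each in the worst case over decision sets and up to logarithmic factors. Adaptive sampling identifies the best action no faster than a fixed design. Regret minimization and identification have the same complexity. Finally, changing decision sets are no harder than one well-chosen fixed set. Passing to the worst subset is familiar from discrepancy theory, where it also leads to a geometric characterization \cite{MNT20}.

The main contribution is the lower bound. We hide a good action in a random decision set, while keeping the observations of every adaptive policy almost the same as under a Gaussian prior. One ingredient is a uniform version of the soft covering argument of information theory \cite{Wyner75,HV93}. The second contribution is a structure theorem for sets with small $W$. It gives new confidence widths, which we use inside the layered scheme of \cite{Auer02,CLRS11}.

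Section~\ref{sec:model} sets up the model. Section~\ref{sec:alg} reviews the known result, presents the policy and states the bounds. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} concludes. All proofs are in the appendices.

{\bf Notations}: $\|x\|$ is the Euclidean norm and $\|x\|_B^2=x^TBx$. For a matrix $B$, we write $B^+$, $\|B\|_F$ and $\|B\|_*$ for its pseudoinverse, Frobenius norm and nuclear norm. The vector $g$ is standard Gaussian. Mutual information is denoted by $\mathcal I(\cdot\,;\cdot)$, and logarithms are natural unless marked otherwise. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We put $\ell=\log d$ and $K=\lceil\log_2d\rceil$.

\section{Problem Formulation}\label{sec:model}

Let $\X\subset\R^d$ be a known compact set that spans $\R^d$. We assume $d\ge48$, since in bounded dimension the geometry affects only constants. All decision sets are nonempty compact subsets of $\X$. In round $t$, the learner sees a decision set $D_t$, selects $x_t\in D_t$ and observes
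\begin{equation}
y_t=\ip{x_t}{\theta}+\eta_t .
\end{equation}
The parameter $\theta\in\R^d$ is fixed and unknown, and the $\eta_t$ are independent $N(0,1)$ variables. Policies may be adaptive and randomized. We write $\gap_D(x,\theta)=\max_{x'\in D}\ip{x'-x}{\theta}$.

For identification, $D_t=D$ is fixed and known. The learner stops at a stopping time $\tau$ and outputs $\hat x\in D$. Let $N(D,\epsilon,\delta)$ be the infimum of the numbers $n$ for which some policy satisfies
\begin{equation}
\E_\theta\tau\le n,\qquad P_\theta\big(\gap_D(\hat x,\theta)\le\epsilon\big)\ge1-\delta
\qquad\text{for all }\theta\in\R^d .
\end{equation}

The regret of a policy is $\E_\theta\sum_{t\le T}\gap_{D_t}(x_t,\theta)$. Let $\Theta(D)=\{\theta:\max_{x\in D}|\ip x\theta|\le1\}$. We denote by $R_T^{\rm fix}(D)$ the minimax regret over $\theta\in\Theta(D)$ when $D_t=D$ for all $t$. We denote by $R_T^{\rm var}(D)$ the minimax regret over $\theta\in\Theta(D)$ and all sequences $D_1,\dots,D_T\subset D$. These sequences are chosen before play and revealed one set at a time.

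The design matrices of $D$ form the compact convex set $\A(D)=\operatorname{conv}\{xx^T:x\in D\}$. For $B\succeq0$ and a compact set $Z$ in the range of $B$, let
\[
w(Z,B)=\E\max_{z\in Z}\ip{z}{(B^+)^{1/2}g}.
\]
The Gaussian width of $D$ \cite{MXJ26} and the \emph{hereditary Gaussian width} of $\X$ are
\begin{equation}
w(D)=\inf_{A\in\A(D):\ D\subset\operatorname{range}A}w(D,A),
\qquad
W(\X)=\sup_{D\subset\X}w(D).
\end{equation}
Neither depends on the choice of coordinates. Appendix~\ref{app:tools} shows that
\begin{equation}\label{eq:range}
d/4\le w(\X)^2\le W(\X)^2\le\min\{d^2,\ 2d\log|\X|\}.
\end{equation}

\section{Algorithms and Performances}\label{sec:alg}

\subsection{Limits of Existing Results}

A fixed design chooses all of its actions before seeing any reward. Its performance is described by the following result.

\begin{thm}\label{thm:known}
\emph{(Sections 2.1 and 2.2 of \cite{MXJ26})} Let $D$ span $\R^d$, let $0<\epsilon\le1$ and let $0<\delta\le1/10$. A fixed design with $C\big(w(D)^2+d\log(1/\delta)\big)/\epsilon^2$ samples returns an $\epsilon$-best action with probability at least $1-\delta$.
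\end{thm}

The same paper proves a matching lower bound for fixed designs. That lower bound does not extend to adaptive policies. If $D$ is a union of balls in orthogonal subspaces, a policy can estimate the norm of $\theta$ on each subspace cheaply and then study only the most promising ball \cite{MXJ26}.

We explain informally why the two usual priors fail on this example. Under a Gaussian prior, all balls are about equally good, so the learner can study just one. Under a prior that adds a spike in the direction of one action, the spike changes a norm and reveals its own ball.

Our construction avoids both problems. We couple a Gaussian $\theta$ with a good action $z$ about which no short experiment carries much information. The decision set consists of independent copies of $z$, and $\theta$ is drawn conditionally on one of them. There are enough copies for the observations to look as they do under the Gaussian prior. There are also few enough that, under the Gaussian prior, none of them is good.

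\subsection{Proposed Algorithm and Performance Analysis}

We begin with the upper bound. The classical regret bounds use either low dimension or small cardinality. The next theorem shows that a small $W$ always comes from a combination of these two properties.

\begin{thm}\label{thm:structure}
\emph{(Structure)} Suppose that $\|x\|\le\rho$ on $\X$. For all integers $J,L\ge1$, there are a subspace $F$ and a finite set $S$ such that
\[
\dim F\le CJ\Big(1+\frac{W(\X)^2}{L}\Big),\qquad \log|S|\le CJL,\qquad \max_{x\in\X}\dist(x,S+F)\le2^{-J}\rho .
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:structure}.
\end{IEEEproof}

By the Kiefer--Wolfowitz theorem \cite{KW60}, some positive definite $A_G\in\A(\X)$ satisfies $\|x\|^2_{A_G^{-1}}\le d$ on $\X$. To describe the policy, choose coordinates in which $A_G=I$. Then $\|x\|\le\sqrt d$ on $\X$, and $\|\theta\|\le1$ on $\Theta(\X)$. Write $W=W(\X)$ and $J=\lceil C_J\log T\rceil$, where $C_J$ is a large absolute constant.

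Apply Theorem~\ref{thm:structure} with $L=2^j$ for $1\le j<K$. Let $S_j$ be the resulting finite set, and let $F_j$ be the sum of the resulting subspaces with index at least $j$. Put $F_0=\R^d$ and $F_K=\{0\}$, and let $S_K$ be a minimal $2^{-J}\sqrt d$-net of $\X$. By \eqref{eq:range}, the chain $F_0\supset\dots\supset F_K$ satisfies
\begin{equation}\label{eq:chain}
\dim F_{j-1}\le CJW^22^{-j},\qquad \log|S_j|\le CJ2^j,\qquad \max_{x\in\X}\dist(x,S_j+F_j)\le2^{-J}\sqrt d
\end{equation}
for $1\le j\le K$. Let $\Pi_j$ be the orthogonal projector onto $F_j^\perp$. For $V\succ0$, define
\begin{equation}\label{eq:bonus}
\Delta_j(V)=(\Pi_jV\Pi_j)^+-(\Pi_{j-1}V\Pi_{j-1})^+,
\qquad
\beta(x,V)^2=C_\beta JK\sum_{j=1}^K2^j\|x\|_{\Delta_j(V)}^2,
\end{equation}
where $C_\beta$ is a large absolute constant. The matrices $\Delta_j(V)$ are positive semidefinite and sum to $V^{-1}$. Thus \eqref{eq:bonus} splits the usual variance $\|x\|^2_{V^{-1}}$ into parts, and it gives a large weight only to parts of small dimension. Algorithm~\ref{alg:main} uses these widths.

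\begin{algorithm}[h]
\KwData{the feature set $\X$, the horizon $T$, and the decision sets $D_t$ as they arrive}
\KwResult{the actions $x_1,\dots,x_T$}
Set $\bar s=\lceil\frac12\log_2T\rceil$, and set $V_s=I$, $q_s=0$ for $s=1,\dots,\bar s$\;
\For{$t=1,\dots,T$}{
 set $E=D_t$\;
 \For{$s=1,\dots,\bar s$}{
  let $x$ maximize $\beta(x,V_s)$ over $E$\;
  \If{$\beta(x,V_s)>2^{-s}$}{play $x_t=x$, add $x_tx_t^T$ to $V_s$ and $y_tx_t$ to $q_s$, and end the round\;}
  \If{$s=\bar s$}{play $x_t=x$, store nothing, and end the round\;}
  set $\hat\theta_s=V_s^{-1}q_s$ and replace $E$ by $\{x\in E:\gap_E(x,\hat\theta_s)\le4\cdot2^{-s}\}$\;
 }
}
\caption{Layered elimination along a chain of subspaces}\label{alg:main}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let $T\ge d$. For every $\theta\in\Theta(\X)$ and every sequence $D_1,\dots,D_T\subset\X$, the regret of Algorithm~\ref{alg:main} is at most $C\,W(\X)\sqrt T\,\ell\log^{3/2}T$.
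\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

We next state the lower bound, which is our main result. The hard set $D$ does not depend on the policy or on the number of samples, and the policy may be designed for $D$.

\begin{thm}\label{thm:lower}
\emph{(Lower Bound for Adaptive Policies)} There is a compact set $D\subset\X$ with the following property. Consider any $n\ge1$ and any policy that adaptively takes $n$ samples from $\X$ and outputs $\hat x\in D$. Then some $\theta$ with $\max_{x\in\X}|\ip x\theta|\le d/\sqrt n$ satisfies
\[
P_\theta\Big(\gap_D(\hat x,\theta)>\frac{c\,w(\X)}{\ell^{5/2}\sqrt n}\Big)\ge\frac12 .
\]
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Combining the bounds gives the characterization.

\begin{thm}\label{thm:main}
Let $W=W(\X)$, $0<\epsilon\le1$, $0<\delta\le1/10$ and $T\ge d^2$. Then
\begin{align}
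c\,\frac{W^2/\ell^5+d\log(1/\delta)}{\epsilon^2}&\le\sup_{D\subset\X}N(D,\epsilon,\delta)\le C\,\frac{W^2+d\log(1/\delta)}{\epsilon^2},\label{eq:mainN}\\
c\,\frac{W\sqrt T}{\ell^{5/2}}&\le\sup_{D\subset\X}R_T^{\rm fix}(D)\le\sup_{D\subset\X}R_T^{\rm var}(D)\le C\,W\sqrt T\,\ell\log^{3/2}T.\label{eq:mainR}
\end{align}
Moreover, $R_T^{\rm var}(\X)\ge c\,w(\X)\sqrt T/\ell^{5/2}$. Once $T$ exceeds a threshold depending on $\X$, the quantity $R_T^{\rm var}(\X)$ itself satisfies both outer bounds in \eqref{eq:mainR}.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

Dimension and cardinality cannot increase when actions are removed. Theorem~\ref{thm:main} shows that $W$ is the best complexity measure with this property. Any valid bound on the sample complexity or the regret that is monotone in the decision set is at least the left side of \eqref{eq:mainN} or \eqref{eq:mainR}.

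\section{Examples}\label{sec:ex}

The first example illustrates the lower bound. Let $\X$ be the union of $m$ unit balls in orthogonal subspaces of dimension $m$, so that $d=m^2$. By symmetry and convexity, the design $I/d$ is optimal, and $w(\X)^2$ has order $d^{3/2}$. At constant confidence and up to logarithmic factors, the adaptive policy of \cite{MXJ26} needs only $d/\epsilon^2$ samples on $\X$. By Theorem~\ref{thm:lower}, some subset of $\X$ needs $d^{3/2}/\epsilon^2$ samples, even if all of $\X$ remains available for sampling.

The second example illustrates the upper bound. Suppose that $\X\subset S+F$, where $S$ is finite and $\dim F=m$. For $D\subset\X$, mix two designs equally. The first is a Kiefer--Wolfowitz design for $D$. The second samples the endpoints of a Kiefer--Wolfowitz design for the differences within cosets of $F$. In the resulting norm, actions have squared length at most $2d$, and these differences have squared length at most $8m$. Choosing one action in each coset gives
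\[
W(\X)\le2\sqrt{d\log|S|}+\sqrt8\,m .
\]
Now let $\X$ be the product of $\{e_1,\dots,e_{m^2}\}$ and the $m$-dimensional unit ball, so an action consists of a category and a continuous setting. Up to logarithmic factors, Theorem~\ref{thm:upper} gives regret $\sqrt{dT}$ for arbitrary changing decision sets. The better of the two classical bounds, applied after discretization, gives $d^{3/4}\sqrt T$.

\section{Conclusion}\label{sec:con}

For every compact feature set, we have determined the worst-case cost of best action identification and of regret minimization up to logarithmic factors. Both are governed by the hereditary Gaussian width. A fixed design attains the identification bound, and Algorithm~\ref{alg:main} attains the regret bound.

The characterization concerns the worst decision set in $\X$. As the first example shows, a particular set can be easier. We have not optimized the logarithmic factors or given an efficient way to compute the chain \eqref{eq:chain}. Our upper bound also does not cover decision sets that react to the learner's past actions.

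\appendices

\section{Preliminaries}\label{app:tools}

We use four standard results.

\begin{itemize}
\item[(T1)] \emph{Gaussian maxima} \cite{BLM13}. For $N$ vectors of norm at most $\rho$, the variable $\max_z\ip zg$ has mean at most $\rho\sqrt{2\log N}$ and variance at most $\rho^2$. For $N$ vectors at mutual distance at least $\rho$, its mean is at least $c\rho\sqrt{\log N}$ (Sudakov's inequality).

\item[(T2)] \emph{Matrix Chernoff bound} \cite{Tropp12}. Let $X_j$ be independent $d\times d$ matrices with $0\preceq X_j\preceq I$ and $\sum_j\E X_j\preceq\mu I$. Then $\sum_jX_j\preceq6\mu I$ with probability at least $1-d\,2^{-6\mu}$.

\item[(T3)] \emph{Gaussian entropy decay} \cite{BGL14}. Let $u=v+\sqrt{1-s}\,g$, where $0<s<1$ and $v\sim N(0,sI)$ is independent of $g$. For bounded $f\ge0$, we have $\operatorname{Ent}\big(\E[f(u)\mid v]\big)\le s\operatorname{Ent}(f(u))$, where $\operatorname{Ent}X=\E X\log X-\E X\log\E X$. Summing over the indicators of a finite partition gives $\mathcal I(z;v)\le s\log|Z|$ for every function $z$ of $u$ with values in a finite set $Z$.

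\item[(T4)] \emph{Minimax theorem} \cite{Fan53}. Let $f(\kappa,\pi)$ be convex and lower semicontinuous in $\kappa$ on a compact convex set. Suppose that every finite convex combination of functions $f(\cdot,\pi)$ is again of this form. Then $\min_\kappa\sup_\pi f=\sup_\pi\min_\kappa f$.
\end{itemize}

We also need some elementary properties of the width. By Jensen's inequality, $\E\max_{z\in Z}\ip z\xi$ increases with the covariance of a centered Gaussian vector $\xi$. In particular, $w(Z,B)$ decreases as $B$ increases.

For a linear map $\Phi$, the matrix $B^{1/2}\Phi^T(\Phi B\Phi^T)^+\Phi B^{1/2}$ is an orthogonal projector. Hence
\begin{equation}\label{eq:map}
w(\Phi Z,\Phi B\Phi^T)\le w(Z,B),
\end{equation}
with equality if $\Phi$ is invertible. Applying this to preimages of subsets gives $W(\Phi\X)\le W(\X)$.

The function $B\mapsto w(Z,B)$ is convex on positive definite matrices. To see this, change coordinates so that $B_0$ and $B_1$ are both diagonal. Then, coordinate by coordinate,
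\[
\big((1-s)B_0+sB_1\big)^{-1/2}\le(1-s)B_0^{-1/2}+sB_1^{-1/2}.
\]
The claim follows from monotonicity in the covariance and convexity of the maximum.

Finally, we prove \eqref{eq:range}. The upper bounds follow from the Kiefer--Wolfowitz design, the Cauchy--Schwarz inequality and (T1). For the lower bound, take any nonsingular design and choose coordinates in which its matrix is $I$. Two independent draws from it satisfy $\E\|x-x'\|^2=2d-2\|\E x\|^2\ge2(d-1)$. A pair of points has width $\|x-x'\|/\sqrt{2\pi}$, so $w(\X)^2\ge(d-1)/\pi\ge d/4$.

\section{Proof of Theorem \ref{thm:structure}}\label{app:structure}

We first halve the diameter once. The lemma holds in every dimension.

\begin{lem}\label{lem:halve}
There is an absolute constant $L_0$ with the following property. Let $\mathcal Y$ be compact with $W(\mathcal Y)\le W$, let $r>0$, and let $L\ge L_0$ be an integer. Then there is a subspace $F$ with $\dim F\le C(1+W^2/L)$ such that every subset of $\mathcal Y$ of diameter at most $r$, after projection onto $F^\perp$, is covered by $2^L$ sets of diameter at most $r/2$.
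\end{lem}

\begin{IEEEproof}
By scaling, assume $r=1$. Let $k$ be an integer larger than a suitable absolute constant, and suppose that no subspace of dimension at most $4k$ works. We show that $W^2\ge ckL$, which proves the lemma.

Fix $F$ with $\dim F\le4k$, and let $\Pi$ project onto $F^\perp$. Since $F$ fails, there is a set $U\subset\mathcal Y$ of $2^L$ points and diameter at most $1$ whose projections are $1/4$-separated. Fix a base point $z_0\in U$, let $z(g)$ maximize $\ip{z}{\Pi g}$ over $U$, and put
\[
H=\E\big[(z(g)-z_0)g^T\big],\qquad G=(HH^T)^{1/2}.
\]
Bessel's inequality gives $\|G\|_F=\|H\|_F\le1$. For an orthogonal projector $\Pi'$ and an orthogonal matrix $O$, we have $w(\Pi'U,I)\ge\E\ip{\Pi'(z(g)-z_0)}{Og}$. Maximizing over $O$ gives
\begin{equation}\label{eq:cert}
w(\Pi'U,I)\ge\|\Pi'H\|_*=\|\Pi'G\|_*\ge\tr(\Pi'G).
\end{equation}
Taking $\Pi'=I$ and using (T1), we get $\tr G\le2\sqrt L$. By Sudakov's inequality, $\|\Pi G\|_*\ge\tr(\Pi H)=w(\Pi U,I)\ge c\sqrt L$. The Cauchy--Schwarz inequality gives $\|\Pi G\|_*^2\le\tr(\Pi G)\tr G$. Therefore
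\[
\tr(\Pi G)\ge6c_2\sqrt L
\]
for an absolute constant $c_2>0$.

Let $\mathcal Q=\{Q:0\preceq Q\preceq I,\ \tr Q\le2k\}$. For $Q\in\mathcal Q$, take $F$ to be the span of the eigenvectors with eigenvalue above $1/2$. Then $\dim F\le4k$ and $I-Q\succeq\Pi/2$. So one of the pairs $(U,G)$ constructed above has $\tr((I-Q)G)\ge3c_2\sqrt L$. By (T4), there is a finitely supported distribution on these pairs whose mean $\bar G$ satisfies $\tr((I-Q)\bar G)\ge2c_2\sqrt L$ for all $Q\in\mathcal Q$.

We now use Maurey's sampling argument \cite{Pisier81}. Draw $k$ independent pairs, and let $\hat G$ be the average of their matrices. Since $\|Q\|_F\le\sqrt{2k}$ on $\mathcal Q$,
\[
\E\sup_{Q\in\mathcal Q}\big|\tr\big((I-Q)(\hat G-\bar G)\big)\big|
\le\E|\tr(\hat G-\bar G)|+\sqrt{2k}\,\E\|\hat G-\bar G\|_F
\le2\sqrt{L/k}+\sqrt2 .
\]
This is at most $c_2\sqrt L$ when $k$ and $L$ exceed absolute constants. Fix an outcome with deviation at most $c_2\sqrt L$, and let $Z$ be the union of its $k$ sets. By \eqref{eq:cert}, $w(\Pi'Z,I)\ge c_2\sqrt L$ whenever the kernel of $\Pi'$ has dimension at most $2k$.

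Let $A\in\A(Z)$ have $Z$ in its range, and let $\Pi_0$ project out the $k$ base points. Then $\|\Pi_0z\|\le1$ on $Z$, so $\tr(\Pi_0A\Pi_0)\le1$. Also project out the eigenvectors of $\Pi_0A\Pi_0$ with eigenvalue above $1/k$. The resulting projector $\Pi'$ has kernel of dimension at most $2k$ and satisfies $\Pi'A\Pi'\preceq I/k$. By \eqref{eq:map},
\[
w(Z,A)\ge w(\Pi'Z,\Pi'A\Pi')\ge\sqrt k\,w(\Pi'Z,I)\ge c_2\sqrt{kL}.
\]
Hence $W\ge w(Z)\ge c_2\sqrt{kL}$.
\end{IEEEproof}

To prove the theorem, replace $L$ by $\max\{L,L_0\}$ and start from the single set $\X$, whose diameter is at most $2\rho$. Apply Lemma~\ref{lem:halve} $J+1$ times, each time to the current projection of $\X$. Projection does not increase $W$. Each step halves the diameters, multiplies the number of sets by at most $2^L$, and removes at most $C(1+W(\X)^2/L)$ dimensions. Let $F$ be the sum of the removed subspaces, and let $S$ contain one point of each final set. \hfill$\Box$

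\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

For $V\succeq I$, the matrix $V^{1/2}(\Pi_jV\Pi_j)^+V^{1/2}$ is the orthogonal projector onto $V^{1/2}F_j^\perp$. These spaces are nested. Writing $\Delta_j=\Delta_j(V)$, we obtain
\begin{equation}\label{eq:delta}
0\preceq\Delta_j\preceq I,\qquad \sum_j\Delta_j=V^{-1},\qquad \Delta_jV\Delta_j=\Delta_j,\qquad \Delta_jF_j=\{0\}.
\end{equation}

\emph{Confidence bounds.} Give each level $s$ its own independent noise sequence. The rounds and actions stored at level $s$ depend only on the decision sets, on the rewards stored at lower levels, and on earlier actions at level $s$. They are therefore deterministic given the noise at lower levels. Fix a round and a level, condition on that noise, and write $V=V_s$. Then
\[
V^{-1}q_s-\theta=V^{-1}\xi-V^{-1}\theta,\qquad \xi\sim N(0,V-I).
\]
By \eqref{eq:delta}, the variable $z^T\Delta_j\xi$ has variance at most $\|z\|^2_{\Delta_j}$. By \eqref{eq:chain} and a union bound, with probability at least $1-T^{-3}$,
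\[
\|\xi\|_{V^{-1}}\le C\sqrt{dJ},\qquad |z^T\Delta_j\xi|\le C\sqrt{J2^j}\,\|z\|_{\Delta_j}\quad\text{for all $j$ and all $z\in S_j$}.
\]
For each $j$, any $x\in\X$ can be written as $z+f+e$ with $z\in S_j$, $f\in F_j$ and $\|e\|\le2^{-J}\sqrt d$. Since $\Delta_jf=0$ and $2^j\le2d$,
\[
|x^T\Delta_j\xi|\le C\sqrt{J2^j}\,\|x\|_{\Delta_j}+C2^{-J}d\sqrt J .
\]
Also, $|x^TV^{-1}\theta|\le\|x\|_{V^{-1}}=(\sum_j\|x\|_{\Delta_j}^2)^{1/2}$. Sum over $j$ and apply the Cauchy--Schwarz inequality. For large $C_J$ and $C_\beta$, this gives
\begin{equation}\label{eq:conf}
|\ip{x}{V_s^{-1}q_s-\theta}|\le\beta(x,V_s)+1/T\qquad\text{for all }x\in\X .
\end{equation}
With probability at least $1-1/T$, \eqref{eq:conf} holds in all rounds and at all levels. The complementary event adds at most $2$ to the regret.

On the good event, an elimination at level $s$ uses estimates with error at most $2\cdot2^{-s}$. The best action of $D_t$ survives, and every survivor has gap at most $8\cdot2^{-s}$. So an action played at level $s$ has gap at most $16\cdot2^{-s}$. This also holds at level $1$, since all gaps are at most $2$.

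\emph{Number of samples at one level.} Let $\varphi_j(V)$ be the log-determinant of the compression of $V$ to $F_j^\perp$, minus the same quantity for $F_{j-1}^\perp$. It is the log-determinant of a Schur complement whose eigenvalues lie in $[1,1+Td]$. Hence
\[
0\le\varphi_j(V)\le\dim F_{j-1}\cdot\log(1+Td).
\]
Put $a_j=x^T(\Pi_jV\Pi_j)^+x$, so that $0=a_0\le\dots\le a_K=\|x\|^2_{V^{-1}}$. Storing $x$ increases $\varphi_j$ by $\log\frac{1+a_j}{1+a_{j-1}}\ge0$. If $a_K\le1$, this increase is at least $\|x\|^2_{\Delta_j}/2$. By \eqref{eq:chain}, the sum of $\beta^2$ over the stored samples with $a_K\le1$ is therefore at most
\[
CJK\sum_j2^j\dim F_{j-1}\cdot\log(1+Td)\le CJ^3K^2W^2 .
\]
A sample with $a_K>1$ at least doubles $\det V$, so there are at most $CdJ$ of those. Every sample stored at level $s$ has $\beta>2^{-s}$, and $d\le4W^2$. Thus level $s$ stores at most $4^s\Lambda$ samples, where $\Lambda=CJ^3K^2W^2$.

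The levels with $2^s\le\sqrt{T/\Lambda}$ contribute at most $16\sum_s2^s\Lambda\le32\sqrt{\Lambda T}$ to the regret. The other levels contribute at most $16\sqrt{\Lambda T}$, and the rounds that store nothing contribute at most $16\sqrt T$. This proves the theorem. \hfill$\Box$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Write $\A=\A(\X)$, and let $A_G$ be the Kiefer--Wolfowitz design.

\subsection{A two-point bound}

The following lemma is a version of the $d\log(1/\delta)/\epsilon^2$ bound of \cite{MXJ26}. We prove it because we need to control the size of $\theta$.

\begin{lem}\label{lem:two}
Suppose that a policy samples from $\X$, outputs $\hat x\in\X$, and has $\E_0\tau\le n$ when the parameter is zero. For every $\epsilon>0$, there is a $\theta$ such that
\[
\max_{x\in\X}\ip x\theta^2\le12\epsilon^2,\qquad \mathrm{KL}(P_0\|P_\theta)\le6n\epsilon^2/d,\qquad P_0\big(\gap_\X(\hat x,\theta)>\epsilon\big)\ge3/4 .
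\]
\end{lem}

\begin{IEEEproof}
Let $B=\E_0\sum_{t\le\tau}x_tx_t^T+nA_G+n\E_0\hat x\hat x^T$. Since $\tr(B^{-1}B)=d$, some $x_*\in\X$ has $\|x_*\|^2_{B^{-1}}\ge d/(3n)$. Put $\theta=2\epsilon B^{-1}x_*/\|x_*\|_{B^{-1}}^2$. Then $\ip{x_*}\theta=2\epsilon$ and $\|\theta\|_B^2\le12n\epsilon^2/d$.

The first claim follows from $\ip x\theta^2\le d\|\theta\|_{A_G}^2$. The second follows from the identity $\mathrm{KL}(P_0\|P_\theta)=\frac12\E_0\sum_{t\le\tau}\ip{x_t}\theta^2$ \cite{KCG16}. For the third, $\E_0\ip{\hat x}\theta^2\le12\epsilon^2/d$, so $P_0(\ip{\hat x}\theta\ge\epsilon)\le12/d\le1/4$.
\end{IEEEproof}

\subsection{Reduction to a single scale}

For $B\succ0$, let $e_k(B)$ be the infimum of the radii for which $\X$ is covered by $2^{2^k}$ balls of the norm $\|\cdot\|_{B^{-1}}$ with centers in $\X$. Define
\[
r_k=\inf_{A\in\A,\ A\succ0}e_k(A),\qquad \omega=\max_{0\le k\le K}2^{k/2}r_k .
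\]
Chain through these covers using (T1), and bound the last residual by the Cauchy--Schwarz inequality. Since $\sqrt d\le2^{K/2}$, this gives
\[
w(\X,B)\le C\Big(\max_{x\in\X}\|x\|_{B^{-1}}+\sum_{k=0}^K2^{k/2}e_k(B)\Big).
\]
Take $B$ to be the average of $A_G$ and $K+1$ designs that nearly attain the $r_k$. Averaging multiplies each radius by at most $\sqrt{K+2}$. Hence
\begin{equation}\label{eq:womega}
w(\X)\le C\ell^{3/2}\max\{\sqrt d,\omega\}.
\end{equation}

We will choose a small absolute constant $\alpha\le1/100$, and then a large absolute constant $C_0$. Suppose first that $\omega^2<C_0d\ell^2$, so that $w(\X)^2\le Cd\ell^5$. Apply Lemma~\ref{lem:two} with $\epsilon^2=d/(48n)$. The divergence is at most $1/8$, so Pinsker's inequality gives $P_\theta(\gap_\X(\hat x,\theta)>\epsilon)\ge1/2$. This proves the theorem with $D=\X$.

From now on, assume $\omega^2\ge C_0d\ell^2$. Let $k$ attain $\omega$, and put $L=2^k$ and $r=r_k$. Since $r\le2\sqrt d$, we have
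\begin{equation}\label{eq:L}
\omega=r\sqrt L,\qquad C_0\ell^2/4\le L\le2d .
\end{equation}
In particular, $k\ge1$. Maximality gives $r_{k-1}\le\sqrt2\,r$, so some design $A'$ has $e_{k-1}(A')<2r$. Choose coordinates in which $(A'+A_G)/2=I$. Then $I\in\A$, every $x\in\X$ has $\|x\|^2\le2d$, and $\X$ is covered by $2^{L/2}$ Euclidean balls of radius $3r$.

\begin{lem}\label{lem:Z}
There are an absolute constant $c_1>0$ and a finite set $Z\subset\X$ with $\log|Z|\le L$ such that
\begin{align}
w(Z,I+A)&\ge c_1\omega&&\text{for all }A\in\A,\label{eq:wide}\\
\E\max_{z\in D}|\ip zg|&\le C\sqrt{d\ell}+Cr\sqrt{\log(2|D|)}&&\text{for all }D\subset Z.\label{eq:thin}
\end{align}
\end{lem}

\begin{IEEEproof}
Call $U\subset\X$ a \emph{cluster} if it has $2^{L/2}$ points and Euclidean diameter at most $6r$. For $A\in\A$, the matrix $(I+A)/2$ is a design, so $e_k(I+A)\ge r/\sqrt2$. A maximal $r/2$-separated subset of $\X$ in the norm $\|\cdot\|_{(I+A)^{-1}}$ therefore has more than $2^L$ points. One of the covering balls contains $2^{L/2}$ of them. By Sudakov's inequality, these points form a cluster with $w(U,I+A)\ge2c_1\omega$.

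The sets $\{A\in\A:w(U,I+A)\le c_1\omega\}$, indexed by clusters $U$, are compact and convex. We have just shown that their intersection is empty. By Helly's theorem, at most $d(d+1)/2+1\le d^2$ of them already have empty intersection. Let $Z$ be the union of the corresponding clusters. Then \eqref{eq:wide} holds, and $\log|Z|\le L$ by \eqref{eq:L}.

Choose a base point in each of these clusters. Every $z\in D$ is one of at most $d^2$ base points, of norm at most $\sqrt{2d}$, plus a vector of norm at most $6r$. Applying (T1) to each part proves \eqref{eq:thin}.
\end{IEEEproof}

\subsection{A good action that experiments do not reveal}

An \emph{experiment} chooses a length $n$, possibly at random. It then adaptively selects $x_1,\dots,x_n\in\X$ and observes $\ip{x_t}\theta+\sqrt{n/\alpha}\,\eta_t$. Its transcript $Y$ contains all actions, observations and internal randomness. Let $\theta\sim\gamma=N(0,I)$. The posterior is
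\begin{equation}\label{eq:post}
\gamma_Y=N\big(m_Y,(I+V)^{-1}\big),\qquad V=\frac\alpha n\sum_{t\le n}x_tx_t^T\in\alpha\A .
\end{equation}
If the experiment is halted early by a rule that depends only on the transcript, the posterior has the same form with a partial sum.

A \emph{channel} $\kappa$ draws $z\in Z$ with probabilities $\kappa(z\mid\theta)$, independently of $Y$ given $\theta$. Put
\begin{equation}\label{eq:par}
M=\lceil\ell/\alpha\rceil,\qquad a=\frac{c_1\omega}{2\sqrt M},\qquad b=\frac{700\,\alpha L}{M}.
\end{equation}
We have $a^2\ge c_1^2\alpha C_0d\ell/8$. So, once $\alpha$ is fixed, the choice of $C_0$ makes $a^2/(d\ell)$ as large as we need.

\begin{lem}\label{lem:channel}
There is one channel such that, for every experiment,
\begin{equation}\label{eq:channel}
P(\ip z\theta<a)+\mathcal I(z;Y)/b\le0.02 .
\end{equation}
\end{lem}

\begin{IEEEproof}
We first find a channel for a given experiment, and then reverse the quantifiers.

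\emph{Construction.} Write $\E V=\alpha A$ with $A\in\A$, and put $\Sigma=(I+A)^{-1}$. Let $\theta_1,\dots,\theta_M,\zeta$ be independent standard Gaussian vectors, and set
\[
u=\Sigma^{1/2}\,\frac{\theta_1+\dots+\theta_M}{\sqrt M}+(I-\Sigma)^{1/2}\zeta\sim N(0,I).
\]
Let $z$ maximize $\ip{z}{\Sigma^{1/2}u}$ over $Z$. The channel is the conditional law of $z$ given $\theta_1$.

\emph{The action is good.} We can write $\theta_1=M^{-1/2}\Sigma^{1/2}u+\xi$, where $\xi$ is a centered Gaussian vector, independent of $u$, with covariance at most $I$. By \eqref{eq:wide},
\[
\E\ip z{\theta_1}=w(Z,I+A)/\sqrt M\ge2a .
\]
By (T1), the variance of $\ip z{\theta_1}$ is at most $2d/M+2d\le4d$. Chebyshev's inequality gives $P(\ip z{\theta_1}<a)\le4d/a^2\le0.01$.

\emph{The action is hidden.} Run independent copies of the experiment on $\theta_1,\dots,\theta_M$, with transcripts $\mathbf Y=(Y_1,\dots,Y_M)$. The $Y_j$ are independent, and the pairs $(z,Y_j)$ have the same law. The chain rule therefore gives
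\begin{equation}\label{eq:super}
M\,\mathcal I(z;Y_1)\le\mathcal I(z;\mathbf Y).
\end{equation}
Given $\mathbf Y$, the vector $u$ is Gaussian with covariance $I-Q$, where
\[
Q=\frac1M\sum_{j=1}^M\Sigma^{1/2}\big(I-(I+V_j)^{-1}\big)\Sigma^{1/2}.
\]
The $M$ summands are independent and lie between $0$ and $I$. Since $I-(I+V)^{-1}\preceq V$, each has mean at most $\alpha\Sigma^{1/2}A\Sigma^{1/2}\preceq\alpha I$. By (T2), $Q\preceq6\alpha I$ with probability at least $1-d^{-3}$.

Run the copies one after another, and compute $Q$ from the samples taken so far. This matrix increases with each sample, and its next value is known as soon as the next action is chosen. Halt just before any sample that would violate $Q\preceq6\alpha I$, and call the resulting transcript $\mathbf Y'$. It equals $\mathbf Y$ unless halting occurs, which has probability at most $d^{-3}$. For large $C_0$, \eqref{eq:L} gives
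\begin{equation}\label{eq:halt}
\mathcal I(z;\mathbf Y)\le\mathcal I(z;\mathbf Y')+d^{-3}\log|Z|\le\mathcal I(z;\mathbf Y')+\alpha L .
\end{equation}

Given $\mathbf Y'$, the vector $u$ is Gaussian with covariance at least $(1-6\alpha)I$. On an enlarged probability space, we may therefore write
\[
u=v+\sqrt{1-6\alpha}\,g,
\]
where $g$ is independent of $(\mathbf Y',v)$. Since $u\sim N(0,I)$, characteristic functions show that $v\sim N(0,6\alpha I)$. Moreover, $\mathbf Y'\to v\to u\to z$ is a Markov chain. By (T3),
\[
\mathcal I(z;\mathbf Y')\le\mathcal I(z;v)\le6\alpha L .
\]
Together with \eqref{eq:super} and \eqref{eq:halt}, this gives $\mathcal I(z;Y_1)\le7\alpha L/M=0.01\,b$. So \eqref{eq:channel} holds for the given experiment.

\emph{One channel for all experiments.} The channels form a convex, weakly compact subset of $L^2(\gamma)^Z$. For a fixed experiment, the left side of \eqref{eq:channel} is convex in $\kappa$. It is also continuous in norm, because conditional expectation is a contraction and entropy is uniformly continuous on a finite simplex. Hence it is weakly lower semicontinuous.

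Choosing one of finitely many experiments at random, and recording the choice, gives another experiment. For this experiment, the left side of \eqref{eq:channel} is the corresponding weighted average. Thus (T4) applies and proves the lemma.
\end{IEEEproof}

\subsection{The random decision set}

Fix the channel of Lemma~\ref{lem:channel}, let $\mu$ be the law of $z$, and discard the points of $Z$ with $\mu(z)=0$. Draw $z_1,\dots,z_N$ independently from $\mu$, where $N=\lceil Cd^3e^{2b}\rceil$ with $C$ large. Let $D=\{z_1,\dots,z_N\}$.

We compare two priors. The \emph{null prior} is $\gamma$. The \emph{planted prior} picks $i$ uniformly from $\{1,\dots,N\}$ and draws $\theta$ from its conditional law given $z=z_i$. Let $p$ be the planted probability that $\ip{z_i}\theta<a$ or $\|\theta\|^2>100d$. Averaging over $z_1,\dots,z_N$ recovers the joint law of $(z,\theta)$. By Lemma~\ref{lem:channel} and Markov's inequality, $\E p\le0.03$.

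For a probability measure $\nu$ on $\R^d$, define
\[
\lambda_\nu(z)=\frac1{\mu(z)}\int\kappa(z\mid\theta)\,\nu(d\theta),\qquad f_\nu=\min\{\lambda_\nu,e^b\}.
\]
Note that $\E_\mu\lambda_\nu=1$. A policy may depend on $D$, so we need an estimate that is uniform over posteriors. Let
\[
\mathcal G=\big\{N(m,(I+V)^{-1}):\ \|m\|^2\le100d,\ 0\preceq V\preceq2dI\big\},
\qquad
\Xi=\sup_{\nu\in\mathcal G}\Big|\E_\mu f_\nu-\frac1N\sum_{i=1}^Nf_\nu(z_i)\Big| .
\]
By Pinsker's inequality, two members of $\mathcal G$ are within $C(\sqrt d\,\|m-m'\|+\|V-V'\|_F)$ in total variation. So $\mathcal G$ has a net of radius $h=e^{-L}/200$ whose log-cardinality is at most $Cd^2(L+\ell)\le Cd^3$.

Moving $\nu$ to the net changes $f_\nu(z)$ by at most $h/\mu(z)$, and $\E_\mu[1/\mu(z)]=|Z|\le e^L$. Hoeffding's maximal inequality on the net now gives
\[
\E\,\Xi\le2he^L+Ce^b\sqrt{d^3/N}\le0.02 .
\]
Fix an outcome $z_1,\dots,z_N$ with $p+\Xi\le0.05$. This defines $D$.

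Consider any experiment, and let $\mathbb P_0$ and $\mathbb P_1$ be the laws of its transcript under the null and planted priors. The planted prior has density $\frac1N\sum_i\kappa(z_i\mid\theta)/\mu(z_i)$ with respect to $\gamma$. Hence
\[
\frac{d\mathbb P_1}{d\mathbb P_0}(Y)=\frac1N\sum_i\lambda_{\gamma_Y}(z_i).
\]
Since $1=\E_\mu(\lambda_\nu-e^b)_++\E_\mu f_\nu$, we obtain, with outer expectations under $\mathbb P_0$,
\[
\mathrm{TV}(\mathbb P_0,\mathbb P_1)=\E\Big(1-\frac1N\sum_i\lambda_{\gamma_Y}(z_i)\Big)_+
\le\E\,\E_\mu(\lambda_{\gamma_Y}-e^b)_++\E\Big(\E_\mu f_{\gamma_Y}-\frac1N\sum_if_{\gamma_Y}(z_i)\Big)_+ .
\]
The function $\lambda\log\lambda-\lambda+1$ is nonnegative and convex, with slope $b$ at $e^b$. It is therefore at least $b(\lambda-e^b)_+$. So the first term is at most $\mathcal I(z;Y)/b\le0.02$.

For the second term, \eqref{eq:post} gives $V\preceq2dI$, and $\E\|m_Y\|^2\le d$. Thus $\gamma_Y\in\mathcal G$ with probability at least $0.99$. The integrand never exceeds $1$, so this term is at most $\Xi+0.01$. Consequently, every experiment satisfies
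\begin{equation}\label{eq:tv}
\mathrm{TV}(\mathbb P_0,\mathbb P_1)+p\le0.08 .
\end{equation}

Under the null prior, $D$ is unlikely to contain a good action. Indeed, $\log(2N)\le2b+C\ell$ and $r\le2\sqrt d$. By \eqref{eq:thin} and \eqref{eq:par},
\[
\E\max_{z\in D}|\ip zg|\le C\sqrt{d\ell}+Cr\sqrt b\le C\sqrt{d\ell}+C\sqrt\alpha\,a .
\]
The constants here do not depend on $\alpha$ or $C_0$. Choose $\alpha$ small, and then $C_0$ large, so that the right side is at most $a/400$. Then
\begin{equation}\label{eq:null}
\gamma\Big(\max_{z\in D}\ip z\theta>a/4\Big)\le0.01 .
\end{equation}

\subsection{From identification to testing}

Fix $n$ and a policy, and put $s=\sqrt{\alpha/(2n)}$. If $\|\theta\|^2\le100d$, then $|\ip x{s\theta}|\le d/\sqrt n$ on $\X$. Suppose that, for every such $\theta$, the policy run with parameter $s\theta$ has gap at most $sa/4$ with probability greater than $1/2$.

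Run the policy, sample its output $\hat x$ another $n$ times, and divide all rewards by $s$. This is an experiment of length $2n$ with parameter $\theta$. The average $\bar y$ of its last $n$ observations equals $\ip{\hat x}\theta$ plus independent noise of variance $2/\alpha$. This noise has absolute value at least $a/4$ with probability at most $32/(\alpha a^2)\le0.01$.

By \eqref{eq:null}, $\mathbb P_0(\bar y>a/2)\le0.02$. Under the planted prior, $\ip{\hat x}\theta\ge3a/4$ with probability at least $(1-p)/2$. Hence $\mathbb P_1(\bar y>a/2)\ge0.49-p$, which contradicts \eqref{eq:tv}.

So for some admissible parameter, the gap exceeds $sa/4$ with probability at least $1/2$. Finally, \eqref{eq:par} and \eqref{eq:womega} give
\[
\frac{sa}4\ge\frac{c\,\omega}{\sqrt{\ell n}}\ge\frac{c\,w(\X)}{\ell^2\sqrt n},
\]
which proves the theorem. \hfill$\Box$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

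\emph{Upper bounds.} Theorem~\ref{thm:known}, applied in the span of $D$, gives the upper bound in \eqref{eq:mainN}. The proof of Theorem~\ref{thm:upper} uses only that the dimension is at most $d$, that the hereditary width is at most $W$, and that $W^2\ge d/4$. It therefore applies to every $D\subset\X$ in its own span, which gives the upper bound in \eqref{eq:mainR}. The middle inequality in \eqref{eq:mainR} is immediate.

\emph{Choice of the hard set.} There is a compact $\X'\subset\X$ whose span has dimension at least $48$ and which satisfies $w(\X')\ge cW$. To find it, take a subset of width at least $W/2$. If its span has dimension below $48$, then $W\le96$, and we may use $\X'=\X$ by \eqref{eq:range}. Let $D$ be the set given by Theorem~\ref{thm:lower} for $\X'$, applied in the span of $\X'$.

\emph{Identification.} Consider a policy for $\X$ with error probability at most $\delta$ and expected sample size at most $n$. By Lemma~\ref{lem:two} and data processing,
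\[
\frac{6n\epsilon^2}{d}\ge\frac34\log\frac1\delta-\log2\ge\frac13\log\frac1\delta .
\]
Thus $N(\X,\epsilon,\delta)\ge d\log(1/\delta)/(18\epsilon^2)\ge1$.

Next, consider such a policy for $D$, and truncate it after $\lceil4n\rceil$ samples. Its error probability is at most $\delta+1/4<1/2$. Theorem~\ref{thm:lower} forces $\lceil4n\rceil\ge cW^2/(\ell^5\epsilon^2)$. These two estimates give the lower bound in \eqref{eq:mainN}.

\emph{Regret.} Run a policy for $T$ rounds with $D_t=D$, and output a uniformly random action among those played. The expected gap of this output is the regret divided by $T$. By Theorem~\ref{thm:lower}, the regret is at least $cW\sqrt T/\ell^{5/2}$ for some $\theta$ in the span of $\X'$ with $\max_{x\in\X'}|\ip x\theta|\le d/\sqrt T$. Since $T\ge d^2$, this parameter belongs to $\Theta(D)$. This proves the lower bound in \eqref{eq:mainR}.

All norms on the span of $\X'$ are equivalent. So the same parameter belongs to $\Theta(\X)$ once $T$ exceeds a threshold depending on $\X$. If we take $\X'=\X$ instead, it belongs to $\Theta(\X)$ for all $T\ge d^2$, and the bound holds with $w(\X)$ in place of $W$. This proves both statements about $R_T^{\rm var}(\X)$. \hfill$\Box$

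\end{document}
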